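\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Def}[Th]{Definition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{\mathcal{X}_\star}
\newcommand{\QG}{\mathrm{QG}^+}
\newcommand{\RG}{\mathrm{RG}^+}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{A short proof of the optimal heavy-ball rate\\
for convex functions with a quadratic upper bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goujaud, Taylor and Dieuleveut gave a condition under which the last iterate
of a first-order method attains the optimal rate on convex functions with a
quadratic upper bound. We prove their theorem in a few lines from the
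definitions. The proof rests on one observation: subtracting a tangent plane
of the objective from the bounding paraboloid leaves a nonnegative paraboloid,
whose vertex has moved by one gradient step. This replaces both the
interpolation inequality and the Lyapunov computation of the original proof.
The paraboloid need not touch the objective. As a result, heavy-ball with
line-search adapts to every concave growth bound, which answers a question of
the same authors.
\end{abstract}

\section{Introduction}

This note concerns first-order methods for the problem
\[
  f_\star \triangleq \min_{x\in\R^d} f(x),
\]
in which $f:\R^d\to\R$ is convex and attains its minimum on a set
$\Xs\neq\emptyset$. In place of smoothness, Goujaud, Taylor and
Dieuleveut~\cite{GTD} assume only a bound on the growth of $f$ away from $\Xs$.

\begin{Def}
For $L>0$, we write $f\in\QG(L)$ when
$f(x)-f_\star\le\frac L2\,d(x,\Xs)^2$ for every $x\in\R^d$.
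\end{Def}

Their main result~\cite[Theorem~2.4]{GTD} is that the
condition~\eqref{eq:cond} below, which the heavy-ball method satisfies with or
without line-search, implies
\begin{equation}\label{eq:rate}
  f(x_n)-f_\star\le\frac L2\,\frac{d(x_0,\Xs)^2}{n+1}.
\end{equation}
This rate is optimal, including its constant~\cite[Theorem~2.3]{GTD}.

\medskip\noindent\textbf{The existing proof.}
The argument of~\cite{GTD} has two stages. An interpolation inequality for the
class is established first (Appendix~E there). A Lyapunov function is then
introduced, and its increment is expanded, bounded and regrouped until the
condition appears (Appendix~C there). The analysis was obtained with
performance estimation problems~\cite{DT14,THG}. We know of no later proof of
the theorem.

\medskip\noindent\textbf{Related arguments.}
Last-iterate bounds obtained by telescoping $(k+1)f(x_k)-kf(x_{k-1})$ appear
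in the work of Nesterov and Shikhman~\cite{NS}, Drori and Taylor~\cite{DT20}
and Cutkosky~\cite{Cut}; see~\cite[Theorem~2]{GFJ} for heavy-ball on smooth
functions. Our proof borrows this step. In particular, the first inequality
in~\eqref{eq:chain} occurs, for exactly averaged iterates, in the proof
of~\cite[Theorem~2]{Cut}. Writing a quadratic plus an affine function in
vertex form is also a classical device, familiar from estimate
sequences~\cite[Section~2.2]{Nes04}. Here we apply it to the gap between the
upper bound and a tangent plane. Grimmer and Wang~\cite{GW} study the role of
affine minorants and auxiliary sequences in such proofs, for smooth and for
Lipschitz functions.

\medskip\noindent\textbf{Contributions and organization.}
Section~\ref{sec:main} gives the short proof in full and compares it with the
original; Table~\ref{tab:compare} summarizes the comparison.
Section~\ref{sec:discussion} contains two complements, on which the proof does
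not depend. We show that (a)~heavy-ball with line-search is adaptive on the
relative growth classes of~\cite{GTD}, and (b)~the theorem has exactly one
certificate in the sense of performance estimation, so that no proof of that
type uses fewer inequalities.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs of~\eqref{eq:rate}.}\label{tab:compare}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Task & Proof in~\cite{GTD} & Section~\ref{sec:proof}\\
\midrule
Use the upper bound & separate interpolation inequality
  & vertex form~\eqref{eq:vertex}\\
Track the distance to $\Xs$ & expansion of squared norms
  & the same line~\eqref{eq:vertex}\\
Use the condition & regrouping of three inner products
  & read on the tangent plane\\
Bound one iteration & chain of six relations
  & two inequalities~\eqref{eq:chain}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation and background.}
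The norm is Euclidean, and $d(x,\Xs)$ is the distance from $x$ to the closed
convex set $\Xs$. Given $L>0$, points $x_k$ and subgradients
$g_k\in\partial f(x_k)$, we set
\[
  \ell_k(x)\triangleq f(x_k)+\langle g_k,x-x_k\rangle,
  \qquad
  z_k\triangleq x_0-\frac1L\sum_{i=0}^{k-1}g_i .
\]
We call $\ell_k$ the tangent plane at $x_k$. By the definition of a
subgradient, $\ell_k\le f$. We put $x_{-1}\triangleq x_0$; this point always
carries the weight zero.

\section{The worst-case guarantee from a moving paraboloid}\label{sec:main}

We state and prove the theorem in Section~\ref{sec:proof}, and explain where
the saving comes from in Section~\ref{sec:compare}.

\subsection{Statement and proof}\label{sec:proof}

The last assertion below is~\cite[Theorem~2.4]{GTD}. The first is more general
and takes no extra work.

\begin{Th}\label{th:main}\textbf{\emph{(Main result)}}
Let $f:\R^d\to\R$ be convex and $L>0$. Let $x_0,\dots,x_n\in\R^d$ and
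$g_k\in\partial f(x_k)$ satisfy
\begin{equation}\label{eq:cond}
  \Big\langle g_k,\;x_k-\frac{k\,x_{k-1}+z_k}{k+1}\Big\rangle\le0,
  \qquad k=0,\dots,n
\end{equation}
(for $k=0$ this always holds). If $f\le c+q$, where $c\in\R$ and
$q(x)=\frac L2\|x-p\|^2$ for some $p\in\R^d$, then
\[
  f(x_n)\le c+\frac{q(x_0)}{n+1}.
\]
In particular, \eqref{eq:rate} holds whenever $f\in\QG(L)$.
\end{Th}

\noindent\textit{Proof.}
Subtracting $c$ from $f$, we may assume $c=0$, so that $\ell_k\le f\le q$.
The quadratic $q-\ell_k$ is nonnegative, has Hessian $LI$, and has zero
gradient at $p+g_k/L$. Therefore
\begin{equation}\label{eq:vertex}
  q(z_k)-\ell_k(z_k)\;\ge\;\tfrac L2\,\|z_k-p-g_k/L\|^2\;=\;q(z_{k+1}).
\end{equation}
Condition~\eqref{eq:cond} says that the affine function $\ell_k$ is no larger
at $x_k$ than at $\frac{kx_{k-1}+z_k}{k+1}$. Hence
\begin{equation}\label{eq:chain}
  (k+1)f(x_k)\;\le\;k\,\ell_k(x_{k-1})+\ell_k(z_k)
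  \;\le\;k\,f(x_{k-1})+q(z_k)-q(z_{k+1}).
\end{equation}
Summing over $k=0,\dots,n$ gives $(n+1)f(x_n)\le q(z_0)-q(z_{n+1})\le q(x_0)$.

If $f\in\QG(L)$, take $c=f_\star$ and let $p$ be the minimizer nearest to
$x_0$. Then $f\le c+q$, because $d(x,\Xs)\le\|x-p\|$.
\eop

\subsection{Comparison with the original argument}\label{sec:compare}

Take $c=f_\star=0$ and $p\in\Xs$. The proof in~\cite{GTD} passes through two
separate facts, which in our notation read
\[
  \ell_k(p)\le-\tfrac1{2L}\|g_k\|^2
  \qquad\text{and}\qquad
  q(z_k)-q(z_{k+1})=\langle g_k,z_k-p\rangle-\tfrac1{2L}\|g_k\|^2 .
\]
The first is the interpolation inequality and the second is the expansion of
the Lyapunov increment. The terms $\|g_k\|^2$ and $\langle g_k,p\rangle$ must
then be cancelled between them. A proof assembled from~\cite{Cut} and the
regret bound of online gradient descent would need the same two facts and the
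same cancellation.

These terms arise because $\ell_k$ is compared with $f_\star$ at the
minimizer, whereas the method needs its value at $z_k$.
Inequality~\eqref{eq:vertex} bounds that value directly. It has the same
content as the interpolation inequality and is no harder to prove, but it is
already in telescoping form. The second stage of the original proof thus
shrinks to~\eqref{eq:chain}, and no norm has to be expanded. The Lyapunov
function of~\cite{GTD}, namely $kf(x_{k-1})+q(z_k)$, need not be guessed: it
can be read off~\eqref{eq:chain} afterwards.

\begin{Rem}\textbf{\emph{(Geometric reading)}}
The finite difference $z\mapsto q(z)-q(z-g/L)$ is the tangent plane of $q$
with slope $g$. So~\eqref{eq:vertex} says that a tangent plane of $f$ lies
below the parallel tangent plane of $q$.
\end{Rem}

\section{Discussion and concluding remarks}\label{sec:discussion}

We first use the freedom in the constant $c$, and then ask whether any
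inequality could be removed from the proof.

\subsection{Adaptivity of heavy-ball with line-search}

The line-search method of~\cite[Corollary~4]{DT20}
and~\cite[Algorithm~3]{GTD} starts from $x_0$ and $g_0\in\partial f(x_0)$.
For $k\ge1$, it sets $y_k=\frac{kx_{k-1}+x_0}{k+1}$ and
$v_k=g_0+\dots+g_{k-1}$, and chooses
\begin{equation}\label{eq:ls}
  x_k\in\operatorname*{arg\,min}_{x\in y_k+\R v_k}f(x),
  \qquad
  g_k\in\partial f(x_k)\ \text{ with }\ \langle g_k,v_k\rangle=0 .
\end{equation}
The method is defined when these minima are attained, in which case such a
$g_k$ exists by first-order optimality. It has no parameter.

Let $h:[0,\infty)\to[0,\infty)$ be concave and strictly increasing, with
$h(0)=0$. Following~\cite[Definition~3.1]{GTD}, we write $f\in\RG(h)$ when
$f(x)-f_\star\le h(d(x,\Xs)^2)$ for all $x$. The bound below is obtained
in~\cite[Theorem~3.3]{GTD} for a method that must be given both $h$ and
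$f_\star$, and the existence of an adaptive method is left open there.

\begin{Cor}\label{cor:adaptive}\textbf{\emph{(Adaptivity to the growth bound)}}
For every such $h$ and every convex $f\in\RG(h)$, the iterates~\eqref{eq:ls}
satisfy
\[
  f(x_n)-f_\star\le h\Big(\frac{R^2}{n+1}\Big),
  \qquad R\triangleq d(x_0,\Xs).
\]
\end{Cor}

\noindent\textit{Sketch of proof.}
The iterates satisfy~\eqref{eq:cond} for all $L>0$ at once. A tangent line of
$h$ at $R^2/(n+1)$ gives a paraboloid above $f$, to which
Theorem~\ref{th:main} applies. The complete proof and a matching example are
in Appendix~\ref{app:adaptive}.
\eop

For instance, $h(t)=M\sqrt t+\frac L2t$ gives the rate
$\frac{MR}{\sqrt{n+1}}+\frac{LR^2}{2(n+1)}$, without knowledge of $M$, $L$,
$R$ or $f_\star$. The idea of covering a nonsmooth function by a raised
quadratic comes from inexact oracles and universal
methods~\cite{DGN,Nes15}; see also~\cite{ZG}. Those works use such a bound
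around every point, while a single paraboloid suffices here.

\subsection{No inequality can be removed}

Performance estimation writes a proof as a weighted sum of inequalities,
called a certificate. A bound often has many certificates, and one way to
simplify its proof is to search among them~\cite{TUGDT}. For~\eqref{eq:rate}
under condition~\eqref{eq:cond}, there is only one.

Normalize $L=1$, $x_\star=g_\star=0$ and $f_\star=0$. Regard $f_k\in\R$ and
$x_k,g_k\in\R^d$, for $0\le k\le n$, as free variables, and define
\begin{align*}
  C_{jk}&\triangleq f_j-f_k-\langle g_k,x_j-x_k\rangle,
    && j\ne k\text{ in }\{\star,0,\dots,n\},\\
  Q_k&\triangleq\langle g_k,x_k\rangle-f_k-\tfrac12\|g_k\|^2,
    && 0\le k\le n,\\
  H_k&\triangleq\langle g_k,\,kx_{k-1}+z_k-(k+1)x_k\rangle,
    && 1\le k\le n.
\end{align*}
The inequalities $C_{jk}\ge0$ and $Q_k\ge0$ are the interpolation conditions
of~\cite[Theorem~2.6]{GTD} for the minimizer $x_\star$, and $H_k\ge0$
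is~\eqref{eq:cond}. A \emph{certificate} is an identity
\begin{equation}\label{eq:cert}
  \tfrac12\|x_0\|^2-(n+1)f_n
  =\sum_{j\ne k}\lambda_{jk}C_{jk}+\sum_{k=0}^n\mu_kQ_k
   +\sum_{k=1}^n\nu_kH_k+S,
\end{equation}
valid in every dimension, in which the weights are nonnegative constants and
$S$ is a sum of squared norms of fixed linear combinations of the $x_k$ and
$g_k$.

\begin{Prop}\label{prop:unique}\textbf{\emph{(Uniqueness of the certificate)}}
There is exactly one certificate. It has $\lambda_{k-1,k}=k$ for
$1\le k\le n$, all other $\lambda_{jk}$ zero, all $\mu_k$ and $\nu_k$ equal to
one, and $S=\frac12\|z_{n+1}\|^2$.
\end{Prop}

\noindent\textit{Sketch of proof.}
Evaluating~\eqref{eq:cert} on a worst-case instance determines $S$, and
comparing coefficients then determines the weights. The complete proof is in
Appendix~\ref{app:unique}.
\eop

Every certificate therefore uses the same $3n+1$ inequalities. Each of them
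enters~\eqref{eq:chain} exactly once: $H_k\ge0$ is the first inequality,
$C_{k-1,k}\ge0$ is $\ell_k(x_{k-1})\le f(x_{k-1})$, and $Q_k\ge0$
is~\eqref{eq:vertex}.

\medskip\noindent\textbf{Limitations.}
Once expanded, our proof and that of~\cite{GTD} give the same certificate, as
Proposition~\ref{prop:unique} requires. The gain is in the work needed to
derive and check it. The proposition says nothing about arguments that are not
of the form~\eqref{eq:cert}. Corollary~\ref{cor:adaptive} requires exact
line-searches and a subgradient orthogonal to the search direction.

\medskip\noindent\textbf{Conclusion.}
The optimal last-iterate rate on $\QG$ convex functions follows from the
vertex form of one quadratic and a telescoping sum. The argument applies to
any paraboloid above the objective, and the line-search method attains the
best of the resulting bounds without knowing any of these paraboloids.

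\appendix

\section*{Organization of the appendix}

Appendix~\ref{app:adaptive} proves Corollary~\ref{cor:adaptive}, and
Appendix~\ref{app:unique} proves Proposition~\ref{prop:unique}. Neither is
needed for Theorem~\ref{th:main}.

\section{Adaptivity on the relative growth classes}\label{app:adaptive}

\noindent\textit{Proof of Corollary~\ref{cor:adaptive}.}
Suppose first that $R=0$. If $x_{k-1}\in\Xs$, then $y_k\in\Xs$ by convexity,
and so $x_k\in\Xs$. By induction $x_n\in\Xs$, as required.

Now let $R>0$ and $t=R^2/(n+1)$. The concave function $h$ has a supporting
line at $t>0$. Its slope is positive because $h$ is strictly increasing; call
it $L/2$. With $p$ the minimizer nearest to $x_0$, we have for all $x$
\[
  f(x)\le f_\star+h(\|x-p\|^2)\le c+\tfrac L2\|x-p\|^2,
  \qquad c\triangleq f_\star+h(t)-\tfrac L2t .
\]
The vector
\[
  x_k-\frac{kx_{k-1}+z_k}{k+1}=(x_k-y_k)+\frac{v_k}{L(k+1)}
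\]
is a multiple of $v_k$ for each $k\ge1$, hence orthogonal to $g_k$.
So~\eqref{eq:cond} holds, and Theorem~\ref{th:main} gives
$f(x_n)\le c+\frac L2t=f_\star+h(t)$.
\eop

\begin{Rem}\textbf{\emph{(Tightness)}}
Assume that $\varphi(r)\triangleq h(r^2)$ is convex on $[0,\infty)$, as it is
for $h(t)=M\sqrt t+\frac L2t$. Then the example of~\cite[Theorem~2.3]{GTD}
carries over. On $\R^{n+1}$, with canonical basis $e_0,\dots,e_n$, the
function $f=\varphi(\|\cdot\|_\infty)$ is convex and belongs to $\RG(h)$. Let
$r=R/\sqrt{n+1}>0$, $s\in\partial\varphi(r)$ and $x_0=r(e_0+\dots+e_n)$. Then
$x_k=x_0$, $g_k=se_k$, for $0\le k\le n$, is a run of~\eqref{eq:ls}, because
the last coordinate equals $r$ on every search line. It ends with
$f(x_n)-f_\star=h(R^2/(n+1))$.
\end{Rem}

\section{Uniqueness of the certificate}\label{app:unique}

\noindent\textit{Proof of Proposition~\ref{prop:unique}.}
For existence, sum over $k=0,\dots,n$ the identity
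\[
  kC_{k-1,k}+Q_k+H_k
  =kf_{k-1}-(k+1)f_k+\tfrac12\|z_k\|^2-\tfrac12\|z_{k+1}\|^2,
\]
where $H_0$ and the terms multiplied by $k=0$ are read as zero.

For uniqueness, take any certificate. In dimension one, \eqref{eq:cert} is a
polynomial identity, so we may compare the coefficients of each inner product.
For $k\ge1$, the term $\|x_k\|^2$ can occur only in $S$, where its coefficient
is the sum of the squared coefficients of $x_k$. This sum must vanish, so $S$
does not involve $x_1,\dots,x_n$.

Next, evaluate~\eqref{eq:cert} in $\R^{n+1}$ at
\[
  x_0=\dots=x_n=e_0+\dots+e_n,\qquad g_k=e_k,\qquad f_k=\tfrac12 .
\]
The left-hand side vanishes, as do all $Q_k$, all $H_k$, and all $C_{jk}$ with
$j,k\ne\star$. The remaining terms are $C_{k\star}=C_{\star k}=\frac12$. Hence
$\lambda_{k\star}=\lambda_{\star k}=0$, and every combination
$ax_0+\sum_kb_kg_k$ occurring in $S$ vanishes at this point. This forces
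$b_k=-a$ for all $k$, so $S$ is a multiple of $\|z_{n+1}\|^2$.

The coefficient of $\|x_0\|^2$ now gives $S=\frac12\|z_{n+1}\|^2$. That of
$\|g_k\|^2$ gives $\mu_k=1$, and that of $\langle g_0,g_k\rangle$ gives
$\nu_k=1$ for $k\ge1$. Finally, for distinct $j,k\in\{0,\dots,n\}$, the only
weight still unknown in the coefficient of $\langle g_k,x_j\rangle$ is
$\lambda_{jk}$. All the weights are thus determined, and they must be those of
the certificate exhibited above.
\eop

\end{document}
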